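\documentclass[a4paper, 11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsfonts, amsmath, amssymb}
\allowdisplaybreaks

\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fl}{\mathrm{Fl}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Near-Optimal Stochastic Network Calculus Bounds in Randomized Polynomial Time for Tree Networks with Few Flows per Server}
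\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic Network Calculus bounds the probability that a flow misses a deadline or overflows a buffer. On paths of several servers its bounds lose accuracy, because they rest on Boole's inequality and on a pessimistic account of the cross traffic. Martingales have removed only part of this loss. We study the optimal bound: the worst violation probability over all the behaviors, anticipating ones included, that blind multiplexing and the service guarantees allow. We consider tandem and tree networks with independent Markov-modulated arrivals and services, bounded integer increments and a bounded number of flows per server. For these networks we give a randomized algorithm that computes the optimal bound within a factor $1+\varepsilon$ with high probability. Its cost is polynomial in the number of servers, the size of the processes, the time horizon and $1/\varepsilon$, however rare the violation. For stable networks the method extends to the stationary regime, up to an additive error that decays exponentially with the horizon used. We also prove that the problem becomes NP-hard if the number of flows per server is unbounded, or if servers may not exceed their guaranteed service.
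\end{abstract}

\section{Introduction}
\label{sec:introduction}

Services such as industrial control or interactive video are specified by rare events: a deadline may be missed, but only with a very small probability. Dimensioning a network for them requires an upper bound on this probability, and any pessimism of the bound is paid for in capacity.

Network Calculus derives bounds from assumptions on the arrivals and on the service~\cite{Chang2000}, so it is natural to ask for the best bound that the assumptions allow. In the deterministic theory this question has an answer. Schmitt, Zdarsky and Fidler~\cite{SZF08} observed that the algebraic methods are not tight under blind multiplexing, that is, when the service policy is unknown. Bouillard, Jouhet and Thierry~\cite{BJT10} then showed that, for concave arrival curves and convex service curves that are piecewise linear, the exact worst case of a tandem can be computed in polynomial time, and that general feed-forward networks are NP-hard. To our knowledge, Stochastic Network Calculus (SNC) has no comparable result.

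\paragraph{Existing analyses of sequences of servers.}
End-to-end bounds were obtained from tail bounds by Ciucu, Burchard and Liebeherr~\cite{CBL06}, and from moment-generating functions (MGF) by Fidler~\cite{Fid06}. Bouillard, Nikolaus and Schmitt~\cite{BNS22} handle general cross traffic in trees with the {\em Pay-Multiplexing-Only-Once} (PMOO) principle. These analyses include the violation in a union of events, indexed by one date per server, and apply Boole's inequality. The number of such events is exponential in the number of servers.

For one server, martingales avoid the union bound~\cite{Duf94, PC14}. Bouillard~\cite{Bou22} applies them at one server of a tandem, under conditions on the upstream servers and flows, and keeps the union bound elsewhere. She notes that the gain may fade as the network grows, and leaves open the problem of tight bounds for larger networks. This problem is our starting point. Ciucu and Mehri~\cite{CM23} obtain polynomial-exponential bounds for a single flow crossing a tandem.

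Importance sampling~\cite{DSW07} and splitting~\cite{DD09} estimate overflow probabilities for a given service policy. Their efficiency is established for a fixed network as the threshold grows, which does not control the cost as servers are added.

\paragraph{Approximate counting.}
Karp, Luby and Madras~\cite{KLM89} correct a union bound by sampling, at a cost polynomial in the number of events. Exponentially large unions can also be handled when they are described by an automaton, as shown by Arenas et al.~\cite{ACJR21}, or by a circuit of unions and independent intersections, as shown by Meel and de Colnet~\cite{MC26}. Simpler and faster algorithms for such circuits are given in~\cite{Unbiased26, Faster26}. Our sampling procedure belongs to this family, and we claim no novelty for it.

\paragraph{Contribution of the paper.}
We work with the model of~\cite{Bou22}, with bounded increments, and extend it from tandems to trees. Our main result, Theorem~\ref{th:main}, computes the optimal backlog and delay violation probabilities within a factor $1+\varepsilon$. It runs in randomized polynomial time when the number of flows per server is bounded. The number of servers is arbitrary, every server may be random, cross flows may overlap in any way, and no condition is put on the bottlenecks. Both the loss due to Boole's inequality and the loss due to PMOO are removed. When each cross flow of a tandem visits one server, the computed quantity is the true violation probability under static priority.

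Two obstacles separate this problem from the counting results above. The violation event quantifies over all the schedules, and in general no single schedule is the worst. Moreover, the joint modulating chain has exponentially many states, and a flow correlates all the servers it crosses. We overcome both with an exact recursion on sets of backlog vectors (Theorem~\ref{th:recursion}). Each of its derivations reads every random input at most once, and only needs the modulating states at one server at a time.

We then show that the restrictions cannot simply be dropped (Theorem~\ref{th:hard}). In particular, under a standard complexity assumption, a recursively enumerable class of tandem topologies admits a polynomial-time approximation if and only if its number of flows per server is bounded (Corollary~\ref{cor:dichotomy}). Our results concern complexity: the polynomials are not optimized, and we report no numerical experiment.

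\paragraph{Organization of the paper.}
Section~\ref{sec:framework} defines the model and the optimal bound. Section~\ref{sec:results} explains the method on a network with one flow, and then states the general results. Section~\ref{sec:limits} contains the hardness results. All proofs are gathered in Section~\ref{sec:proofs}.

\section{Stochastic Network Calculus framework}
\label{sec:framework}

Time and data are discrete. Slot $u\in\N$ lies between times $u$ and $u+1$, and the network is empty at time 0. Table~\ref{tab:notations} collects the main notations.

\begin{table}[htbp]
\centering
{\footnotesize
\begin{tabular}{|l|l|}
\hline
$j$, $n$, $j^\bullet$ & server, number of servers, successor of server $j$\\
$i$, $m$, $f_i$, $\ell_i$, $r_i$ & flow, number of flows, first server, last server and rank of flow $i$\\
$\fl(j)$ & flows crossing server $j$\\
$a_i(u)$, $s_j(u)$, $K$ & arrivals and service in slot $u$, and their largest value\\
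$A_i$, $S_j$, $D_i^j$ & bivariate arrival, service and departure processes\\
\hline
$\cV(t,T,b)$, $p(t,T,b)$ & violation event and optimal bound\\
$F$, $c$, $\kappa$ & largest number of flows, ranks and modulating states at a server\\
$\cY_j(u)$ & candidate backlog vectors of server $j$ at time $u$\\
\hline
\end{tabular}}
\caption{Main notations.}
\label{tab:notations}
\end{table}

\subsection{Tree network model}

\begin{assumption}[Topology]\leavevmode
\begin{itemize}
\item[$(H_1)$] There are $n$ servers. Each server $j<n$ has one successor $j^\bullet\in\{j+1,\ldots,n\}$, and we set $n^\bullet=n+1$. The network is a tandem if $j^\bullet=j+1$ for all $j$.
\item[$(H_2)$] There are $m$ flows. Flow $i$ enters at server $f_i$ and follows successors up to server $\ell_i$, where it leaves. The set of flows crossing server $j$ is $\fl(j)$.
\item[$(H_3)$] The flow of interest is flow 1, and $\ell_1=n$.
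\end{itemize}
\end{assumption}

Flow $i$ brings $a_i(u)$ units of data in slot $u$, and server $j$ guarantees $s_j(u)$ units of service. We write $A_i(t,t')=\sum_{u=t}^{t'-1}a_i(u)$ and $S_j(t,t')=\sum_{u=t}^{t'-1}s_j(u)$.

\begin{assumption}[Processes]\leavevmode
\begin{itemize}
\item[$(H_4)$] Each process $Z\in\{A_1,\ldots,A_m,S_1,\ldots,S_n\}$ is a Markov-modulated process (MMP). It is driven by a stationary ergodic Markov chain $X_Z$ on a finite set $\cX_Z$. Given this chain, the amounts in the different slots are independent, and the law of the amount in slot $u$ is determined by $X_Z(u)$. Amounts belong to $\{0,\ldots,K\}$ and all the probabilities are rational.
\item[$(H_5)$] These $m+n$ processes are mutually independent.
\end{itemize}
\end{assumption}

The {\em rank} of flow $i$ is $r_i=\ell_i$ for $i\geq 2$, and $r_1=n+1$. The {\em local processes} of server $j$ are $\cZ_j=\{S_j\}\cup\{A_i\mid i\in\fl(j)\}$. The cost of our algorithm depends on three local parameters:
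$$F=\max_j|\fl(j)|,\qquad c=\max_j|\{r_i\mid i\in\fl(j)\}|,\qquad \kappa=\max_j\prod_{Z\in\cZ_j}|\cX_Z|.$$
The last one is the size of the state space that already appears in the martingale analysis of one server.

\subsection{Trajectories and optimal bounds}

Fix a realization of the arrivals and services. A {\em trajectory} gives, for each server $j$ and each $i\in\fl(j)$, the integer amount $D_i^j(0,u)$ of flow $i$ that has left server $j$ by time $u$. This amount is non-decreasing in $u$. It is at most the input of flow $i$ at server $j$, which is $A_i(0,u)$ if $j=f_i$, and $D_i^h(0,u)$ if $h$ precedes $j$ on the path of the flow. Server $j$ is {\em empty} at time $u$ if equality holds for all its flows. Each flow is served in FIFO order, and nothing is assumed about the order between flows.

A trajectory is {\em admissible} if for all $j$ and $u$,
\begin{equation}
\label{eq:admissible}
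\text{server $j$ is empty at time $u+1$, or it serves at least $s_j(u)$ units in slot $u$.}
\end{equation}
As with strict service curves, $s_j(u)$ is a guarantee and not a cap. The work-conserving servers of~\cite{Bou22} satisfy~\eqref{eq:admissible} with ``exactly'' instead of ``at least''. So do the worst-case trajectories that we construct, hence both definitions give the same optimal bound.

The backlog of flow 1 is $q(t)=A_1(0,t)-D_1^n(0,t)$, and its delay is $d(t)=\inf\{T\mid A_1(0,t)\leq D_1^n(0,t+T)\}$. We treat them together. For $t,T\in\N$ and an integer $b\geq 1$, define
\begin{align*}
\cV(t,T,b)&=\{\text{some admissible trajectory satisfies } A_1(0,t)-D_1^n(0,t+T)\geq b\},\\
p(t,T,b)&=\p(\cV(t,T,b)).
\end{align*}
Whatever admissible behavior the servers have,
$$\p(q(t)\geq b)\leq p(t,0,b)\qquad\text{and}\qquad \p(d(t)>T)\leq p(t,T,1).$$
Each inequality becomes an equality if a violating trajectory is selected whenever one exists. Hence $p$ is the {\em optimal bound} of the model. This selection may depend on the future, as the model allows. For the classical topology of~\cite{CBL06, Fid06}, the worst case needs neither anticipation nor extra service.

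\begin{proposition}
\label{prop:priority}
Consider a tandem where flow 1 crosses all the servers and every other flow crosses one server. The trajectory in which each server $j$ serves the minimum of $s_j(u)$ and its content, with the lowest priority for flow 1, minimizes $D_1^n(0,u)$ for all $u$ among admissible trajectories.
\end{proposition}

\section{Tree analysis with localized correction of the union bound}
\label{sec:results}

We first describe the idea for a single flow. Paragraph~\ref{ssec:recursion} deals with the cross traffic and Paragraph~\ref{ssec:sampling} with the sampling. The main theorem is in Paragraph~\ref{ssec:main}.

\subsection{Analysis of a tandem with one flow}

Take a tandem with $m=1$, $f_1=1$ and i.i.d.\ increments. The worst-case amount of data $Q_j(u)$ in the first $j$ servers satisfies $Q_0=0$ and
$$Q_j(u+1)=\max\big(Q_{j-1}(u+1),\ Q_j(u)+a_1(u)-s_j(u)\big).$$
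The event $\{Q_j(u+1)\geq w\}$ is thus a union of two events only, and
$$\p(Q_j(u+1)\geq w)=\chi\cdot\Big[\p(Q_{j-1}(u+1)\geq w)+\sum_z\p(a_1(u)-s_j(u)=z)\,\p(Q_j(u)\geq w-z)\Big]$$
for some $\chi\in[1/2,1]$ that depends on $(j,u,w)$. Replacing every $\chi$ by 1 gives the union bound over all the dates.

Instead, we measure $\chi$. Suppose that we hold samples of the inputs conditioned on each event of the right-hand side. We draw from them in proportion to the terms of the bracket, and discard a draw from the second event if it also belongs to the first. The fraction of draws that are kept estimates $\chi$, and these draws serve as samples for the left-hand side. No rare event is ever waited for. Reusing samples creates dependence, which Theorem~\ref{th:sampling} below controls.

\subsection{An exact recursion for blind multiplexing}
\label{ssec:recursion}

Fix $t$, and call {\em late} the data of flow 1 that arrive from slot $t$ on. Let $\tilde a_i$ and $\tilde A_i$ denote the arrivals without the late data. We use vectors $y=(y^1,\ldots,y^{n+1})$, compared coordinatewise, where $y^k$ counts data of rank at least $k$. So $y^1$ is a total, and $y^{n+1}$ concerns flow 1 alone. Define
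$$\alpha_j(u)^k=\sum_{i\in\fl(j),\ r_i\geq k}\tilde a_i(u),\qquad \Phi(y,s)^k=\min\big(y^k,[y^1-s]_+\big),\qquad (\Pi_jy)^k=y^{\max(k,j)}.$$
The map $\Phi$ serves $s$ units by increasing rank. The map $\Pi_j$ removes the flows that leave before server $j$. Both are non-decreasing in $y$. The finite sets $\cY_j(u)$ are defined inductively, as consisting of the following vectors.
\begin{itemize}
\item[(E)] {\em Empty server:} $\sum_{h:\,h^\bullet=j}\Pi_jy_h$, where $y_h\in\cY_h(u)$. This is the zero vector if $j$ has no predecessor.
\item[(S)] {\em Service,} for $u\geq 1$: $\Phi(y+\alpha_j(u-1),s_j(u-1))$, where $y\in\cY_j(u-1)$.
\end{itemize}

\begin{theorem}
\label{th:recursion}
Under $(H_1)$--$(H_3)$, for every realization of the arrivals and services, $\cV(t,T,b)$ holds if and only if $y^{n+1}\geq b$ for some $y\in\cY_n(t+T)$.
\end{theorem}

The extremal trajectories behind this theorem have one backlogged period per server and serve first the flows that leave first. This construction comes from the deterministic theory~\cite{BJT10, BN15}. For arbitrary arrival sequences, the set $\cY_j(u)$ need not have a largest element, so it cannot be replaced by one vector as in a (max,plus)-linear recursion.

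\begin{example}
Let flows 1 and 2 both cross two servers in tandem. In slots $0,1,2$, let $(a_1,a_2,s_1,s_2)$ equal $(1,0,0,0)$, $(0,0,1,0)$ and $(0,2,0,2)$, and take $t\geq 3$. In the coordinates $(y^1,y^3)$, we get $\cY_2(3)=\{(0,0),(1,1),(2,0)\}$. The network can retain the unit of flow 1 or the two units of flow 2, but not all three. Which choice is worse for flow 1 depends on what comes next.
\end{example}

\subsection{Sampling unions of independent intersections}
\label{ssec:sampling}

Consider finitely many independent random variables, called {\em cells}. Each takes finitely many values, all of positive probability. For a set $I$ of cells, $\Omega_I$ is the set of their joint values, with the product law $\p$.

A {\em system} is an ordered list of {\em nodes}. A node $v$ has a non-empty set of cells $I_v$, called its {\em scope}, an event $E_v\subseteq\Omega_{I_v}$ and an ordered list of {\em clauses}. A clause $e$ of $v$ consists of
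\begin{itemize}
\item a set $\ch(e)$ of earlier nodes, whose scopes are pairwise disjoint subsets of $I_v$;
\item an {\em elementary event} $B_e\subseteq\Omega_{J_e}$, where $J_e$ is the rest of $I_v$.
\end{itemize}
We require that
$$E_v=\bigcup_eG_e,\qquad\text{where}\quad G_e=B_e\times\prod_{v'\in\ch(e)}E_{v'}.$$
We write $p_v=\p(E_v)$, and $\xi_v$ for the restriction of an outcome $\xi$ to $I_v$. For $\xi\in E_v$, let $e(v,\xi)$ be the first clause of $v$ such that $\xi\in G_e$. The {\em derivation tree} $\cT(v,\xi)$ has root $v$ and subtrees $\cT(v',\xi_{v'})$ for $v'\in\ch(e(v,\xi))$.

Given an integer $N\geq 1$, the procedure visits the nodes in order. It builds a measure $\mu_v$ on $E_v$, whose total mass is denoted $\hat p_v$.
\begin{enumerate}
\item Compute the estimated union bound $U_v=\sum_e\p(B_e)\prod_{v'\in\ch(e)}\hat p_{v'}$. If $U_v=0$, set $\mu_v=0$ and go to the next node.
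\item Make $N$ independent draws. In each, pick a clause $e$ in proportion to its term in $U_v$. Then form $\xi\in G_e$ from independent samples of $\p(\cdot\mid B_e)$ and of $\mu_{v'}/\hat p_{v'}$ for $v'\in\ch(e)$.
\item Keep a draw if $e=e(v,\xi)$. Each kept draw gives mass $U_v/N$ to $\xi$ in $\mu_v$.
\end{enumerate}

\begin{theorem}
\label{th:sampling}
Assume that at each node an outcome belongs to at most $\Delta$ of the events $G_e$, and that derivation trees have at most $\Lambda$ nodes. Then for every node $v$,
$$\E[\hat p_v]=p_v\qquad\text{and}\qquad\E[\hat p_v^{\,2}]\leq(1+\Delta/N)^\Lambda\,p_v^2.$$
\end{theorem}

This is a variant of the results of~\cite{MC26, Unbiased26, Faster26}; in particular, \cite{Unbiased26} has an unbiased estimator with a second-moment bound of this type. We include a proof of the form that we use. The derivation trees and the substitution argument are due to Meel and de Colnet~\cite{MC26}, and the forced draws are those of conditional particle methods~\cite{ADH10}.

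\subsection{Main theorem for tree networks}
\label{ssec:main}

An instance $\cN$ is a network together with $t$, $T$ and $b$. Its size $|\cN|$ is the length of its description, with $K$, $t$ and $T$ written in unary. An {\em operation} is a random draw from a given finite distribution, or an arithmetic operation on rational numbers of polynomial length.

\begin{theorem}
\label{th:main}
There is a randomized algorithm that, given an instance satisfying $(H_1)$--$(H_5)$ and $\varepsilon,\delta\in(0,1)$, returns a number $\bar p$ such that
$$p(t,T,b)\leq\bar p\leq(1+\varepsilon)\,p(t,T,b)$$
with probability at least $1-\delta$. It performs $(\kappa|\cN|^c)^{O(1)}\varepsilon^{-2}\ln(2/\delta)$ operations, hence at most $|\cN|^{O(F)}\varepsilon^{-2}\ln(2/\delta)$. The implicit constants are absolute.
\end{theorem}

Neither the number of servers nor the total number of flows appears in an exponent. For tandems, the system that we construct has $\Delta=2$ whatever the cross traffic, and $O((n+t+T)/\varepsilon^2)$ draws per node suffice.

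\begin{remark}
The first cost bound also covers many networks with large $F$. Flows with i.i.d.\ increments do not contribute to $\kappa$. Cross flows with the same path enter the recursion only through their sum, so $g$ identical On-Off sources on one path count as one MMP with $g+1$ states. Finally, $c\leq 2$ when all the flows end at server $n$, and when every cross flow visits one server.
\end{remark}

\paragraph{Stationary regime.}
Here the MGF calculus is used only to choose a horizon. Fix $\theta>0$ and constants such that, for all $u,k\in\N$,
$$\E[e^{\theta A_i(u,u+k)}]\leq e^{\theta(\sigma_{A_i}+\rho_{A_i}k)}\qquad\text{and}\qquad\E[e^{-\theta S_j(u,u+k)}]\leq e^{\theta(\sigma_{S_j}-\rho_{S_j}k)}.$$
Set $\Sigma=\theta(\sum_i\sigma_{A_i}+\sum_j\sigma_{S_j})$ and $\gamma=\theta\min_j(\rho_{S_j}-\sum_{i\in\fl(j)}\rho_{A_i})$. The network is {\em stable} if the mean arrival rate at each server is less than its mean service rate. One can then achieve $\gamma>0$~\cite[Chapter 7]{Chang2000}.

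\begin{theorem}
\label{th:stationary}
Assume $(H_1)$--$(H_5)$ and $\gamma>0$. Then $p(t,T,b)$ is non-decreasing in $t$. For $\eta\in(0,1)$, its limit satisfies $p(\infty,T,b)\leq p(L,T,b)+\eta$, where
$$L=\Big\lceil\frac2\gamma\Big(\Sigma+n\ln\Big(1+\frac2\gamma\Big)+\ln\frac1\eta\Big)\Big\rceil.$$
Consequently, the output $\bar p$ of Theorem~\ref{th:main} for $t=L$ satisfies, with probability at least $1-\delta$,
$$p(\infty,T,b)\leq\bar p+\eta\leq(1+\varepsilon)\,p(\infty,T,b)+\eta.$$
\end{theorem}

The bound $\bar p+\eta$ is then valid at all times. For bounded $F$, its cost is polynomial in the size of the network, $T$, $\Sigma$, $1/\gamma$, $1/\varepsilon$, $\ln(1/\delta)$ and $\ln(1/\eta)$. Direct simulation, even of one known policy, needs about $1/\eta$ runs to observe an event of probability $\eta$.

\section{Limits of the approach}
\label{sec:limits}

An approximation within any factor tells whether a probability is zero. The first and third statements below therefore exclude every multiplicative guarantee in randomized polynomial time, unless $\mathrm{NP}=\mathrm{RP}$.

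\begin{theorem}
\label{th:hard}
The following holds for stable networks satisfying $(H_1)$--$(H_5)$.
\begin{enumerate}
\item {\em Many flows.} From a graph and an integer $k\geq2$, one can build in polynomial time an integer $M$, written in unary, and one constant-rate server with $k+1$ flows and load below $1/2$, with the following property. For all $t\geq M$, each of $p(t,0,2)$ and $p(t,M-1,1)$ is positive if and only if the graph has a clique of size $k$.
\item {\em Simple flows on many paths.} Consider tandems with unbounded $F$, where the servers and flow 1 have constant rates and the cross flows are two-state On-Off sources with the same law. Given $\eta$ in binary, it is NP-hard to approximate the buffer size $\min\{b\in\N\mid p(\infty,0,b+1)\leq\eta\}$ within any fixed factor smaller than $17/16$.
\item {\em Capped servers.} Replace~\eqref{eq:admissible} by the rule that server $j$ serves exactly the minimum of $s_j(u)$ and its content. Consider tandems with two flows, where flow 2 crosses all the servers and flow 1 only the last. It is NP-hard to decide whether $\p(d(1)>T)>0$, both under priority to flow 2 and under the worst service policy.
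\end{enumerate}
\end{theorem}

The third statement shows that reading the service as a guarantee, as Network Calculus does, matters for tractability.

Chen et al.~\cite{CHKX06} proved that deciding the existence of a clique of size $k$ in a graph $\mathcal G$ in time $f(k)|\mathcal G|^{o(k)}$, with $f$ computable, would give a subexponential algorithm for 3-SAT. By the first statement, the exponent $O(F)$ of Theorem~\ref{th:main} thus cannot be replaced by $o(F)$, under the randomized exponential-time hypothesis. We also obtain a classification of the tandem topologies.

\begin{corollary}
\label{cor:dichotomy}
Assume that no bounded-error randomized algorithm decides the existence of a clique of size $k$ in time $f(k)|\mathcal G|^{O(1)}$ with $f$ computable. Let $\mathcal C$ be a recursively enumerable class of tandem topologies in which flow 1 crosses all the servers. On the instances that satisfy $(H_1)$--$(H_5)$ and have their topology in $\mathcal C$, the guarantee of Theorem~\ref{th:main} can be achieved in time polynomial in $|\cN|$, $1/\varepsilon$ and $\ln(1/\delta)$ if and only if $F$ is bounded on $\mathcal C$.
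\end{corollary}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:priority}}

Let $\beta_0=0$ and $\beta_j(u)=A_1(0,u)-D_1^j(0,u)$. Let $\zeta_j(u)$ be $\beta_j(u)$ plus the cross-traffic backlog at server $j$, so that this server contains $\zeta_j(u)-\beta_{j-1}(u)$ units. By~\eqref{eq:admissible}, every admissible trajectory satisfies
\begin{align*}
\zeta_j(u+1)&\leq\max\Big(\beta_{j-1}(u+1),\ \zeta_j(u)+\sum_{i\in\fl(j)}a_i(u)-s_j(u)\Big),\\
\beta_j(u+1)&\leq\min\big(\beta_j(u)+a_1(u),\ \zeta_j(u+1)\big).
\end{align*}
For the priority trajectory both are equalities. The first is Lindley's recursion. The second holds because in each slot either flow 1 is not served, or no cross traffic is left. The right-hand sides are non-decreasing in $\beta$ and $\zeta$. By induction on $u$ and $j$, the priority trajectory maximizes all these quantities. \qed

\subsection{Proof of Theorem~\ref{th:recursion}}
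\label{ssec:proof-recursion}

For a trajectory, define the vectors $y_j(u)$ by
$$y_j(u)^k=\sum_{i\in\fl(j),\ r_i\geq k}\big(\tilde A_i(0,u)-D_i^j(0,u)\big).$$
Only the term of flow 1 can be negative. When present, it appears in all the coordinates. Hence $y_j(u)^k\leq y_j(u)^1$ for all $k$.

\paragraph{Step 1: Domination.}
We show by induction on $u+j$ that, for an admissible trajectory, $y_j(u)\leq y$ for some $y\in\cY_j(u)$.

Suppose that server $j$ is empty at time $u$, as is the case for $u=0$. A flow that starts at $j$ contributes $\tilde A_i(0,u)-A_i(0,u)\leq0$. A flow of $\fl(h)$, where $h^\bullet=j$, crosses $j$ exactly when $r_i\geq j$, and then $D_i^j(0,u)=D_i^h(0,u)$. So $y_j(u)\leq\sum_{h^\bullet=j}\Pi_jy_h(u)$, and we conclude by monotonicity and rule (E).

Otherwise, server $j$ has served at least $s_j(u-1)$ units in slot $u-1$. With $z=y_j(u-1)+\alpha_j(u-1)$, we have $y_j(u)^k\leq z^k$ and $y_j(u)^k\leq y_j(u)^1\leq z^1-s_j(u-1)$. So $y_j(u)\leq\Phi(z,s_j(u-1))$, and we conclude by monotonicity and rule (S).

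Since $y_n(t+T)^{n+1}=A_1(0,t)-D_1^n(0,t+T)$, the ``only if'' part follows.

\paragraph{Step 2: Realization without the late data.}
Say that a server {\em flushes} in a slot if it serves all that it holds or receives. This is always admissible. Take the arrivals $\tilde a$. We show that each $y\in\cY_j(u)$ equals $y_j(u)$ for some admissible trajectory, up to time $u$, of server $j$ and the servers upstream of it.

For rule (E), take the trajectories that realize the vectors $y_h$. They involve disjoint sets of servers and flows. Let server $j$ flush in every slot before time $u$. Then $y_j(u)=\sum_h\Pi_jy_h$.

For rule (S), take the trajectory that realizes $y\in\cY_j(u-1)$, and let all the servers strictly upstream of $j$ flush in slot $u-1$. All the data counted by $y+\alpha_j(u-1)$ are then available at server $j$. Let it serve them by increasing rank, until it has served $s_j(u-1)$ units or is empty. What remains is $\Phi(y+\alpha_j(u-1),s_j(u-1))$.

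\paragraph{Step 3: Adding the late data.}
Let $y\in\cY_n(t+T)$ satisfy $y^{n+1}\geq b$, and take the trajectory of Step 2. In the slots at the end of which a server is empty in this trajectory, let it also forward all the late data available to it. In the other slots it forwards none. The new trajectory is admissible for the true arrivals.

By induction along the path of flow 1, late data leave a server only once all the other data of flow 1 have left it. Indeed these other data have all reached the server by then, and it holds none of them. At time $t+T$, at least $b\geq1$ units that are not late are still in the network. So no late data have left server $n$, and $A_1(0,t)-D_1^n(0,t+T)=y^{n+1}\geq b$. We extend the trajectory after time $t+T$ by flushing. \qed

\subsection{Proof of Theorem~\ref{th:sampling}}

The {\em descendants} of a node are the node itself and the nodes reachable from it through clauses. For $\xi\in E_v$ and $e=e(v,\xi)$, let
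$$\bar\mu_v(\xi)=\p(\xi|_{J_e})\prod_{v'\in\ch(e)}\mu_{v'}(\xi_{v'}).$$

\paragraph{Step 1: First moment.}
Condition on the earlier nodes. If $U_v>0$, a draw at $v$ is kept and equals $\xi$ with probability $\bar\mu_v(\xi)/U_v$. If $U_v=0$, then $\bar\mu_v=0$. In both cases the conditional mean of $\mu_v$ is $\bar\mu_v$.

Give each node its own source of randomness. Then $\mu_v$ depends only on the sources of the descendants of $v$, whose scopes are non-empty subsets of $I_v$. So the measures $\mu_{v'}$, $v'\in\ch(e)$, are independent. By induction $\E[\mu_v(\xi)]=\p(\xi)$ for $\xi\in E_v$, and $\E[\hat p_v]=p_v$.

\paragraph{Step 2: Change of measure.}
Fix a node $o$ and $\omega\in E_o$, and let $\cT=\cT(o,\omega)$. A node occurs at most once in $\cT$, because the order decreases along a branch and different branches have disjoint scopes. Let $\E^\omega$ refer to the procedure in which, at each $v\in\cT$, the first draw is forced to be $\omega_v$ and is kept. In this procedure, by induction, $\bar\mu_v(\omega_v)$ and $\mu_v(\omega_v)$ are positive for all $v\in\cT$.

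Let $v\in\cT$. The draws are i.i.d.\ and $\mu_v$ is symmetric in them. So for any function $f$, and any past with $\bar\mu_v(\omega_v)>0$,
$$\E[\mu_v(\omega_v)f(\mu_v)\mid\text{past}]=\bar\mu_v(\omega_v)\,\E^\omega[f(\mu_v)\mid\text{past}].$$
The event $\mu_o(\omega)>0$ requires $\mu_v(\omega_v)>0$ for all $v\in\cT$. The joint law of the measures under $\E^\omega$ is carried by this event. There, its density with respect to the original law is
$$\prod_{v\in\cT}\frac{\mu_v(\omega_v)}{\bar\mu_v(\omega_v)}=\frac{\mu_o(\omega)}{\p(\omega)},$$
since the product telescopes and the sets $J_e$ of the clauses used in $\cT$ partition $I_o$. Therefore
\begin{equation}
\label{eq:palm}
\E[\hat p_o^{\,2}]=\sum_{\omega\in E_o}\E[\mu_o(\omega)\,\hat p_o]=\sum_{\omega\in E_o}\p(\omega)\,\E^\omega[\hat p_o].
\end{equation}

\paragraph{Step 3: Effect of the forced draws.}
Let $\nu_v=\E^\omega[\mu_v]$ for every node $v$, and $\lambda_v=\E^\omega[U_v]/N$ for $v\in\cT$. The independence of Step 1 still holds under $\E^\omega$. So for $\xi\in E_v$ and $e=e(v,\xi)$,
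\begin{equation}
\label{eq:mean}
\nu_v(\xi)\leq\p(\xi|_{J_e})\prod_{v'\in\ch(e)}\nu_{v'}(\xi_{v'})+\lambda_v\,\ind\{v\in\cT,\ \xi=\omega_v\}.
\end{equation}
Call a set $R$ of nodes {\em free} if their scopes are pairwise disjoint, and let $I_R$ be the union of these scopes. The empty set is free. For $V\subseteq\cT$, define
$$\Gamma(V)=\sum_{R\subseteq V\text{ free}}\ \prod_{v'\in R}\frac{\lambda_{v'}}{p_{v'}},$$
where $p_{v'}>0$ because $\omega_{v'}\in E_{v'}$. Let $V_v$ be the set of descendants of $v$ that belong to $\cT$. We claim that for every node $v$,
\begin{equation}
\label{eq:claim}
\E^\omega[\hat p_v]\leq p_v\,\Gamma(V_v).
\end{equation}
Iterating~\eqref{eq:mean} down the tree $\cT(v,\xi)$ gives
$$\nu_v(\xi)\leq\sum_R\p(\xi|_{I_v\setminus I_R})\prod_{v'\in R}\lambda_{v'},$$
where $R$ ranges over the free subsets of $\cT\cap\cT(v,\xi)$ such that $\xi=\omega$ on $I_R$. Fix $R$. The outcomes $\xi$ for which $R$ appears are determined by their restrictions to $I_v\setminus I_R$. Let $\Xi_R$ be the set of these restrictions.

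In such an outcome, replace each $\xi_{v'}$, $v'\in R$, by any element of $E_{v'}$. Going up the tree $\cT(v,\xi)$ from $R$, every clause used remains satisfied, so the new outcome is in $E_v$. Thus $\Xi_R\times\prod_{v'\in R}E_{v'}\subseteq E_v$, and $\p(\Xi_R)\prod_{v'\in R}p_{v'}\leq p_v$. Summing first over $\xi$ and then over $R\subseteq V_v$ proves~\eqref{eq:claim}.

\paragraph{Step 4: Induction on the tree.}
Let $v\in\cT$, let $\cT_v$ be the subtree of $\cT$ rooted at $v$, and let $\cT_v'=\cT_v\setminus\{v\}$. A node of $\cT$ outside $\cT_v$ either comes after $v$, or has a scope disjoint from $I_v$. It is thus not a descendant of $v$.

Hence, for any clause $e$ of $v$, the sets $V_{v'}$, $v'\in\ch(e)$, are contained in $\cT_v'$. Nodes from two different such sets have disjoint scopes, so $\prod_{v'\in\ch(e)}\Gamma(V_{v'})\leq\Gamma(\cT_v')$. By independence and~\eqref{eq:claim},
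$$N\lambda_v=\sum_e\p(B_e)\prod_{v'\in\ch(e)}\E^\omega[\hat p_{v'}]\leq\Gamma(\cT_v')\sum_e\p(G_e)\leq\Delta\,p_v\,\Gamma(\cT_v').$$
The only free subset of $\cT_v$ that contains $v$ is $\{v\}$, so
$$\Gamma(\cT_v)=\frac{\lambda_v}{p_v}+\Gamma(\cT_v')\leq\Big(1+\frac\Delta N\Big)\Gamma(\cT_v').$$
Moreover $\Gamma(\cT_v')$ is the product of the $\Gamma(\cT_{v'})$ over the children $v'$ of $v$ in $\cT$. By induction $\Gamma(\cT)\leq(1+\Delta/N)^\Lambda$. We conclude with~\eqref{eq:claim} for $v=o$ and~\eqref{eq:palm}. \qed

\subsection{Proof of Theorem~\ref{th:main}}

Let $H=t+T$. At most $W=mKH$ units arrive before time $H$. We assume $b\leq W$, since otherwise $p(t,T,b)=0$.

We may also assume that each server has at most two predecessors. Otherwise we merge its incoming links two at a time through new servers of constant service $W$, and renumber the servers. By~\eqref{eq:admissible} the new servers are empty at all times up to $H$, so $p(t,T,b)$ is unchanged. This at most doubles $n$, and increases neither $c$ nor $\kappa$.

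\paragraph{Step 1: Thresholds.}
Let $\cW_j$ be the set of integer vectors with $W\geq w^1\geq\cdots\geq w^{n+1}\geq0$ such that $w^k=w^{k+1}$ whenever no flow of $\fl(j)$ has rank $k$, with the convention $w^{n+2}=0$. This set has at most $(W+1)^c$ elements, and is closed under coordinatewise minimum. It contains $\cY_j(u)$ for $u\leq H$, by Step 2 of Paragraph~\ref{ssec:proof-recursion}.

The map $y\mapsto\Phi(y+\alpha,s)$ is non-decreasing and commutes with the coordinatewise minimum. So for $w\in\cW_j$, the set $\{y\in\cW_j\mid\Phi(y+\alpha,s)\geq w\}$ is either empty, or equal to $\{y\in\cW_j\mid y\geq\Psi_j(w,\alpha,s)\}$ for its least element $\Psi_j(w,\alpha,s)$.

Similarly, let $\mathcal M_j(w)$ be the set of minimal tuples $(w_h)\in\prod_{h^\bullet=j}\cW_h$ such that $\sum_h\Pi_jw_h\geq w$. It has at most $(W+1)^{2c}$ elements. If $j$ has at most one predecessor, it has at most one element, because $\Pi_j$ commutes with the minimum. Both $\Psi_j$ and $\mathcal M_j$ can be computed by enumeration.

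\paragraph{Step 2: Cells and nodes.}
Each process $Z$ gets an initial cell, whose value is $X_Z(0)$. For each slot $u<H$ and each $x\in\cX_Z$, it also gets a cell $(Z,u,x)$. The value of this cell is an amount and a next state, drawn as they would be from state $x$. Reading the cell $(Z,u,X_Z(u))$ in each slot $u$ generates processes with the law given by $(H_4)$ and $(H_5)$.

Let $\cU_j$ be the union of $\cZ_j$ and of the sets $\cZ_h$ for $h$ upstream of $j$. Since the network is a tree, $\cU_j$ is the {\em disjoint} union of the sets $\cU_h$, $h^\bullet=j$, and of $\cZ_j^{\mathrm{new}}=\{S_j\}\cup\{A_i\mid f_i=j\}$.

The nodes are the tuples $(j,u,w,x)$ with $u\leq H$, $w\in\cW_j$ and $x\in\prod_{Z\in\cZ_j}\cX_Z$, listed by increasing $j+u$. The scope of such a node consists of the initial cells and the cells of the slots before time $u$, for all the processes of $\cU_j$. Its event depends only on these cells, and is
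$$E_{(j,u,w,x)}=\{y\geq w\text{ for some }y\in\cY_j(u)\}\cap\{X_Z(u)=x_Z\text{ for all }Z\in\cZ_j\}.$$

\paragraph{Step 3: Clauses.}
The node $(j,u,w,x)$ has two kinds of clauses.
\begin{itemize}
\item[(E)] Take $(w_h)\in\mathcal M_j(w)$. For each predecessor $h$, take a local state $x_h\in\prod_{Z\in\cZ_h}\cX_Z$ that agrees with $x$ on $\cZ_h\cap\cZ_j$. The children are the nodes $(h,u,w_h,x_h)$. The elementary event is that $X_Z(u)=x_Z$ for all $Z\in\cZ_j^{\mathrm{new}}$.
\item[(S)] If $u\geq1$, take a local state $x'$ of server $j$, and a possible value $(\alpha,s)$ of $(\alpha_j(u-1),s_j(u-1))$ for which $w'=\Psi_j(w,\alpha,s)$ exists. The only child is $(j,u-1,w',x')$. The elementary event is that the cells $(Z,u-1,x'_Z)$, $Z\in\cZ_j$, give the next states $x$ and amounts that produce $(\alpha,s)$.
\end{itemize}
In each clause, the children and the elementary event depend on disjoint sets of cells. For (E) this follows from the decomposition of $\cU_j$. For (S) it holds because the cells of slot $u-1$ are outside the scope of the child. By Step 1 and the two rules defining $\cY_j(u)$, the union of the clauses is exactly $E_{(j,u,w,x)}$.

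We add a last node $o$, whose scope is the set of all cells. It has one clause for each local state $x$ of server $n$, with the single child $(n,H,(b,\ldots,b),x)$ and a sure elementary event. By Theorem~\ref{th:recursion}, $E_o=\cV(t,T,b)$.

The (S)-clauses of a node are pairwise disjoint, since an outcome determines $x'$, $\alpha$ and $s$. So are the (E)-clauses with the same tuple $(w_h)$, and the clauses of $o$. Each pair $(j,u)$ occurs at most once in a derivation tree. Theorem~\ref{th:sampling} therefore applies with
$$\Delta=1+(W+1)^{2c}\qquad\text{and}\qquad\Lambda=n(H+1)+1.$$
In a tandem, a derivation tree is a path along which $j+u$ decreases, and we can take $\Delta=2$ and $\Lambda=n+H+1$.

\paragraph{Step 4: Accuracy.}
Take $N=\lceil128\Delta\Lambda/\varepsilon^2\rceil$. The variance of $\hat p_o$ is at most $(\exp(\varepsilon^2/128)-1)p_o^2\leq\varepsilon^2p_o^2/64$. By Chebyshev's inequality, $|\hat p_o-p_o|\leq\varepsilon p_o/4$ with probability at least $3/4$. By Hoeffding's inequality, the median of $2\lceil4\ln(1/\delta)\rceil+1$ independent runs satisfies the same bound with probability at least $1-\delta$. We return this median divided by $1-\varepsilon/4$. The guarantee follows from $(1+\varepsilon/4)/(1-\varepsilon/4)\leq1+\varepsilon$.

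\paragraph{Step 5: Cost.}
There are at most $n(H+1)\kappa(W+1)^c+1$ nodes. Each has at most $\kappa^2(W+1)^{2c}+\kappa(mK+1)^c(K+1)$ clauses.

For an (E)-clause, the probability of the elementary event is a product of stationary probabilities. To sample from it, we run the time-reversed chains from $x_Z$ and then draw the amounts. For an (S)-clause, we compute the law of $\alpha$ by adding the flows one at a time, and sample by going through this computation backward. The partial sums take at most $(mK+1)^c$ values. In both cases, the cells that are not read are drawn from their own laws.

The clause $e(v,\xi)$ is found by evaluating all the descendants of $v$ on $\xi$, in order. Once expanded, each $\hat p_v$ is a sum of products that use each cell and each pair $(j,u)$ at most once, so all the numbers have polynomial length. The total cost is $(\kappa|\cN|^c)^{O(1)}\varepsilon^{-2}\ln(2/\delta)$. Finally, $c\leq F$ and $\kappa\leq|\cN|^{F+1}$. \qed

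\subsection{Proof of Theorem~\ref{th:stationary}}

A {\em family of dates} is a tuple $(t_j)$ with $t_{n+1}=t+T$ and $0\leq t_j\leq t_{j^\bullet}$ for $j\leq n$. It {\em produces} a vector as follows. At each server $j$, apply rule (E) at time $t_j$ to the vectors obtained at the predecessors, and then rule (S) up to time $t_{j^\bullet}$. By definition, $\cY_n(t+T)$ is the set of vectors produced in this way. The next lemma recovers the PMOO inequality of~\cite{BNS22} for such a family.

\begin{lemma}
\label{lem:pmoo}
Every $y\in\cY_n(t+T)$ is produced by a family of dates such that
\begin{equation}
\label{eq:pmoo}
y^{n+1}\leq\sum_{i=1}^mA_i(t_{f_i},t_{\ell_i^\bullet})-\sum_{j=1}^nS_j(t_j,t_{j^\bullet}).
\end{equation}
\end{lemma}

\begin{proof}
Among the families that produce $y$, take one that maximizes $\sum_jt_j$. Suppose that rule (S) gives the zero vector at some server $j$ and time $u>t_j$. Replacing $t_j$ and all the upstream dates by $u$ also gives the zero vector there, which contradicts maximality. So the positive part in $\Phi$ is never active, and each use of (S) adds $\alpha_j(u-1)^1-s_j(u-1)$ to the first coordinate. The maps $\Pi_j$ do not increase this coordinate. We conclude by summing over the servers, and using $y^{n+1}\leq y^1$ and $\tilde a_i\leq a_i$.
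\end{proof}

For $t\geq t'$, let $\cV'$ be the event that some family with all its dates at least $t-t'$ produces a vector with $y^{n+1}\geq b$. By Theorem~\ref{th:recursion} and stationarity, $\p(\cV')=p(t',T,b)$ and $\cV'\subseteq\cV(t,T,b)$. This proves monotonicity.

Now take $t'=L$. On $\cV(t,T,b)\setminus\cV'$, Lemma~\ref{lem:pmoo} gives a family with a date smaller than $t-L$ for which the right-hand side of~\eqref{eq:pmoo} is positive. The lengths $k_j=t_{j^\bullet}-t_j$ determine this family, and $\sum_jk_j>L$. For fixed lengths, the Chernoff bound and $(H_5)$ show that the right-hand side is positive with probability at most $\exp(\Sigma-\gamma\sum_jk_j)$. Hence
$$p(t,T,b)-p(L,T,b)\leq e^{\Sigma-\gamma L/2}\sum_{k\in\N^n}e^{-\gamma\sum_jk_j/2}=\frac{e^{\Sigma-\gamma L/2}}{(1-e^{-\gamma/2})^n}\leq e^{\Sigma-\gamma L/2}\Big(1+\frac2\gamma\Big)^n\leq\eta.$$
Letting $t\to\infty$ concludes the proof. \qed

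\subsection{Proofs of Theorem~\ref{th:hard} and Corollary~\ref{cor:dichotomy}}

\subsubsection{Many flows}

\paragraph{Step 1: Construction.}
We may assume that the graph has at least two vertices. A {\em test} is a tuple $(i,i',v,v')$ with $2\leq i<i'\leq k+1$, where the vertices $v$ and $v'$ are equal or non-adjacent. Let $M\geq4$ be twice the number of tests.

For each cross flow $i$ and vertex $x$, we define a word $z_{i,x}\in\{-1,0,1\}^M$ made of one pair of letters per test. For the test $(i,i',v,v')$, the pair of $z_{i,x}$ is $(1,-1)$ if $x\neq v$, and the pair of $z_{i',v'}$ is $(-1,1)$. In all the other words it is $(0,0)$. Any block of consecutive letters of a word has sum at most 2.

Let $R=2k+1$, and give the server the constant rate $2kR$. Cross flow $i$ has a pause state, which emits nothing and is left with probability $1/(2M)$. The flow then picks a vertex $x$ uniformly, emits $2(R+z)$ for the successive letters $z$ of $z_{i,x}$, and returns to the pause state.

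Flow 1 runs through the states $0,\ldots,M-2$ and emits one unit in state 0 only. From state $M-2$ it moves to state 0 with probability $1/2$, and otherwise stays. Its arrivals are thus at least $M-1$ slots apart. All the chains are ergodic. The load is $1/3$ for the cross traffic and at most $1/60$ for flow 1.

\paragraph{Step 2: Full slots.}
By Proposition~\ref{prop:priority}, it suffices to study the priority trajectory. Call a slot {\em full} if the cross traffic takes all the service. Suppose that a maximal run of full slots has length at least $M$. It starts with no cross backlog, so for each $l\leq M$, the cross arrivals in its first $l$ slots are at least $2kRl$.

Suppose that some cross flow pauses during these $M$ slots, and let the $l$-th slot be the first where this happens. Up to that slot, each cross flow reads consecutive letters of a single word. The cross arrivals in the first $l$ slots are then at most $2kRl+2(2k-R)<2kRl$, a contradiction. So each cross flow $i$ emits a whole word $z_{i,x_i}$ in exactly these $M$ slots. At the first slot of the test $(i,i',v,v')$, the condition on the arrivals reads
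$$\ind\{x_i\neq v\}-\ind\{x_{i'}=v'\}\geq0.$$
This holds for all the tests if and only if the vertices $x_i$ form a clique of size $k$. Conversely, the aligned words of a clique make $M$ consecutive slots full, whatever the initial backlog.

\paragraph{Step 3: Conclusion.}
If a clique exists, any given $M$ consecutive slots are full with positive probability. Take the slots $t-M,\ldots,t-1$, with an arrival of flow 1 in the first and in the last: then $q(t)\geq2$. Take the slots $t-1,\ldots,t+M-2$, with an arrival of flow 1 in the first: then $d(t)>M-1$.

If no clique exists, a run of full slots has length at most $M-1$, and contains at most one arrival of flow 1. A slot that is not full leaves at least two units of service, since the rate and the cross amounts are even. By induction, flow 1 has no backlog at the end of any such slot. Hence $q(t)\leq1$ and $d(t)\leq M-1$ for all $t$. \qed

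\paragraph{Proof of Corollary~\ref{cor:dichotomy}.}
If $F$ is bounded, we apply Theorem~\ref{th:main}. Otherwise, given a graph $\mathcal G$ and $k$, we enumerate $\mathcal C$ until a topology appears that has a server with at least $k$ cross flows. The time needed is a computable function of $k$. We place the instance above on this server, and let the remaining flows send nothing. Every other server gets a constant rate equal to the largest amount of data that can arrive before time $M$, so it never holds data up to that time. The resulting instance has size $f(k)|\mathcal G|^{O(1)}$, and approximating $p(M,0,2)$ decides whether the clique exists. \qed

\subsubsection{Simple flows on many paths}

H{\aa}stad~\cite{Has01} proved that it is NP-hard to approximate the maximum cut of a graph within any fixed factor smaller than $17/16$. We may assume that the graph is connected, since gluing its components at one vertex preserves the maximum cut. Let its vertices be $1,\ldots,n+1$, and let it have $g$ edges and maximum cut $g^*$.

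For each edge $\{v,v'\}$ with $v<v'$, we create a cross flow $A_{vv'}$ on servers $v,\ldots,v'-1$. It emits 2 units when On and none when Off. It goes from On to Off with probability 1, and from Off to On with probability $1/2$, so its mean rate is $2/3$. Let $g_j\in\{1,\ldots,g\}$ be the number of cross flows at server $j$. Flow 1 crosses all the servers with constant rate $g$, and server $j$ has constant rate $g+g_j$. This network is stable.

The right-hand side of~\eqref{eq:pmoo} equals
\begin{equation}
\label{eq:cut}
\sum_{\{v,v'\}}\big(A_{vv'}(t_v,t_{v'})-(t_{v'}-t_v)\big).
\end{equation}
A cross flow sends at most $2\lceil l/2\rceil$ units in $l$ slots. So~\eqref{eq:cut} is at most the number of edges whose two dates have different parities, and $p(\infty,0,g^*+1)=0$ by Theorem~\ref{th:recursion} and Lemma~\ref{lem:pmoo}.

Conversely, take a maximum cut and $t=t_{n+1}\geq n$. Let $t_{j+1}-t_j$ be 1 if the cut separates $j$ from $j+1$, and 0 otherwise. With probability at least $(3\cdot2^n)^{-g}$, each flow $A_{vv'}$ is On in slot $t_v$ and alternates up to time $t_{v'}$. Then~\eqref{eq:cut} equals $g^*$.

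Let each server work at its rate, with the lowest priority for flow 1. The cross traffic never waits, as $2g_j\leq g+g_j$. So, with $D_1^0=A_1$,
$$D_1^j(0,t_{j+1})\leq D_1^{j-1}(0,t_j)+S_j(t_j,t_{j+1})-\sum_{i\in\fl(j)\setminus\{1\}}A_i(t_j,t_{j+1}).$$
Summing over $j$ shows that $q(t)$ is at least~\eqref{eq:cut}. Therefore, for $\eta=\frac12(3\cdot2^n)^{-g}$, the buffer size is exactly $g^*$. \qed

\subsubsection{Capped servers}

Take a 3-SAT formula with variables $1,\ldots,n-1$ and $g\geq1$ clauses, each on three distinct variables. Let $M=3g+2$, $K=g+3$ and $T=M-1$. Flow 1 has i.i.d.\ Bernoulli increments of mean $1/2$. Every other process alternates between a word of $M$ slots, with positions $0,\ldots,M-1$, and a pause. The pause goes through $M$ states, and the last one is left with probability $1/2$.
\begin{itemize}
\item Flow 2 sends one unit at positions $0$, $M-1$ and $3l-2$ for $l=1,\ldots,g$. It sends nothing at the other positions or during pauses.
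\item Server $n$ offers one unit at positions $0$, $M-1$ and $3l$ for $l=1,\ldots,g$, and nothing at the other positions. It offers $K$ per slot during pauses.
\item Server $j<n$ offers nothing during pauses. It picks uniformly one of two words, one for each value of variable $j$. The word offers $K$ at each position, with the following exception. If $j$ is the $r$-th smallest variable of clause $l$ and its literal is false, the word offers nothing at position $3l-3+r$.
\end{itemize}
These processes are ergodic MMPs. Server $j<n$ offers at least $K(M-g)>g+2$ units per cycle, and its cycles have the same mean length as those of flow 2. Server $n$ has mean rate above 2 and mean input below 1. So the network is stable.

Suppose that $d(1)>T$ under some policy: a unit of flow 1 arrives in slot 0 and is not served in slots $0,\ldots,M-1$. This window meets at most one word of each process, so flow 2 sends at most $g+2<K$ units in it. Server $n$ therefore cannot pause in the window, and its word coincides with the window. Its $g+2$ units of service must all go to flow 2, so the word of flow 2 coincides with the window too. Moreover, the units of flow 2 must reach server $n$ no later than slots $0,3,6,\ldots,3g$ and $M-1$ respectively. The first and last units cross all the servers in slots 0 and $M-1$. Hence the word of every server coincides with the window, and these words define an assignment.

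The unit that arrives in slot $3l-2$ can be stopped in slot $3l-3+r$ only by the server of the $r$-th variable of clause $l$. It therefore fails to reach server $n$ by slot $3l$ if and only if the three literals of the clause are false. So the assignment satisfies the formula.

Conversely, the aligned words of a satisfying assignment occur with positive probability, together with an arrival of flow 1 in slot 0. They give $d(1)>T$ under priority to flow 2. \qed

\section{Conclusion}
\label{sec:conclusion}

We have shown that, in tree networks with independent Markov-modulated processes, bounded increments and a bounded number of flows per server, the optimal backlog and delay violation probabilities under blind multiplexing can be approximated to any relative accuracy in randomized polynomial time. The length of a path is therefore not a complexity barrier to tight stochastic bounds. Under standard complexity assumptions, the number of flows that meet at a server is one.

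The degree of our polynomials is high, and closed-form bounds such as those of~\cite{Bou22} remain far cheaper. A practical implementation will have to prune the thresholds and share work between samples. We also do not know whether the algorithm can be made deterministic, whether the exponential dependence on $c$ is needed when $\kappa$ is small, or how hard the worst case is when schedulers cannot anticipate the future.

\end{document}
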